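\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,thmtools,thm-restate}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{observation}{Observation}

\newcommand{\St}{\mathcal{S}}
\newcommand{\Co}{\mathcal{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\cl}{\mathrm{cl}}
\renewcommand{\emptyset}{\varnothing}

\title{On the Number of Stable Many-to-One Matchings\\ and the Cost of Finding a Fair One}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent To choose a fair stable matching, one must search the space of stable matchings. The size of this space has been studied for fifty years in one-to-one markets. This paper determines it for many-to-one markets with strict preferences, for every vector of capacities, up to a constant factor per college. With $m$ colleges of capacities $b_1\ge\dots\ge b_m$, there are at most $e^{10m}\,b_2b_4\cdots b_{2\lfloor m/2\rfloor}$ matchings that are stable in the sense of Gale and Shapley, and some markets have at least $b_2b_4\cdots b_{2\lfloor m/2\rfloor}$. We next allow seats to stay empty, as Narang, Biswas and Narahari do in their study of leximin fairness. Every market with strict, complete preferences then has between $1$ and $13^m$ times as many stable matchings as a market of the same dimensions with a common ranking on each side. For $n\ge m$ students, a leximin optimal stable matching can therefore be found in time $2^{O(m\log(2n/m))}$. With ties, time $2^{O(n)}$ suffices. Under the Exponential Time Hypothesis, the first exponent is optimal up to a constant factor for every regularly growing $m\le n/2$, and the second is optimal in the worst case. The lower bound holds for strict isometric valuations, and even for approximation within a factor of $2^{-n}$.
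\end{abstract}

\section{Introduction}

A many-to-one market may have many stable matchings, and these can treat the agents very differently. Narang, Biswas and Narahari \cite{NBN} proposed choosing one that is leximin optimal for students and colleges together. Their algorithms walk through the space of stable matchings, which they describe in two cases: when each side agrees on a ranking of the other, and when there are two colleges. They asked what happens with a constant or sublinear number of colleges, and whether strict preferences or isometric valuations allow approximation.

Behind these questions lies an older one. Knuth \cite{Knuth} asked how many stable matchings a one-to-one market can have, and Karlin, Oveis Gharan and Weber \cite{KOW} answered this up to a constant factor per agent. We answer the many-to-one question up to a constant factor per \emph{college}, however many students there are. We then use the answer to settle the questions above.

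\subsubsection*{Motivating Example}
Take a central admissions system with $m$ colleges of $q$ seats each and $mq$ students. Treating each seat as an agent bounds the number of stable matchings by $2^{O(mq)}$. Recording the cutoff of each college bounds it by about $(mq)^m$. We show that when all seats are filled, the maximum is $q^{\lfloor m/2\rfloor}$, up to a factor of $2^{O(m)}$.

Unequal capacities are more delicate. Suppose two colleges have $q$ seats and the rest have one seat each. A single small college can then have $\Omega(q)$ different stable partners, because students may pass through it on their way from one large college to the other. Yet we shall see that the total number of Gale--Shapley stable matchings is only $2^{O(m)}q$.

\subsubsection*{Two Notions of Stability}
Gale and Shapley \cite{GS} require that no student can displace a less preferred student at a college she would rather attend, and that no student is refused an empty seat. The model of \cite{NBN} drops the second requirement, so that a planner can protect a weak college by admitting fewer students elsewhere. Following \cite{NBN}, we call the weaker notion \emph{stable}, and we call the classical one \emph{non-wasteful stable}.

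\subsubsection*{Contributions}
Table \ref{tab} lists the results. Here $\Lambda$ is the number of ways of choosing how many students each college receives. It is also the number of stable matchings under ranked valuations.

\begin{table}[ht]
\centering\small
\begin{tabular}{|p{0.34\linewidth}|p{0.27\linewidth}|p{0.29\linewidth}|}
\hline
\textbf{Quantity} & \textbf{Upper Bound} & \textbf{Lower Bound}\\
\hline
Non-wasteful stable matchings, strict preferences & $e^{10m}\prod_t b_{2t}$ (Thm \ref{thm:main}) & $\prod_t (b_{2t}+1)$ in some instance (Thm \ref{thm:main})\\
Stable matchings, strict preferences & $13^m\Lambda$ (Thm \ref{thm:count}) & $\Lambda$ in every instance (Thm \ref{thm:count})\\
Time for leximin, strict preferences & $13^m\binom{n+m}{m}$ (Thm \ref{thm:alg}) & $\binom{n+m}{m}^{\Omega(1)}$ (Thm \ref{thm:hard})\\
Time for leximin, ties allowed & $2^{O(n)}$ (Thm \ref{thm:alg}) & $2^{\Omega(n)}$ at $m=\lfloor n/2\rfloor$ (Thm \ref{thm:hard})\\
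\hline
\end{tabular}
\caption{Summary of results. Running times omit polynomial factors. The lower bounds on time assume ETH and a regularly growing $m\le n/2$, and they apply to approximation too.}
\label{tab}
\end{table}

\section{Preliminaries and Main Results}

\subsection{Definitions and Notation}
An instance has a set $\St$ of $n$ students and a set $\Co=\{c_1,\dots,c_m\}$ of colleges, with $n\ge m$. College $c_j$ has an integer capacity $b_j$, and $b_1\ge\dots\ge b_m\ge1$. Student $s$ has value $u_s(c_j)\ge0$ for $c_j$, and $c_j$ has value $v_j(s)\ge0$ for $s$. A college values a set of students additively. Preferences are \emph{strict} if no agent gives the same value to two agents. Valuations are \emph{isometric} if $u_s(c_j)=v_j(s)$ for all pairs, and \emph{ranked} if all agents on each side have the same strict preference order.

A matching $\mu$ gives each student an assignment $\mu(s)\in\Co\cup\{\emptyset\}$ and gives $c_j$ at most $b_j$ students. We write $\succ_s$ and $\succeq_s$ for the strict and weak preference of $s$. All pairs are acceptable: an unmatched student has value $0$ and prefers every college to $\emptyset$.

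\begin{definition}[Stability]
A pair $(s,c_j)$ \emph{blocks} $\mu$ if $c_j\succ_s\mu(s)$ and $v_j(s)>v_j(s')$ for some $s'$ matched to $c_j$. A matching is \emph{stable} if no pair blocks it. It is \emph{non-wasteful} if no student prefers a college with a free seat to her assignment.
\end{definition}

\begin{definition}[Leximin Optimality]
The \emph{leximin tuple} of a matching lists the values of all $n+m$ agents in non-decreasing order. A stable matching is \emph{leximin optimal} if its tuple is lexicographically largest among stable matchings.
\end{definition}

\begin{definition}[Load Vector]
A \emph{load vector} is an integer vector $k$ with $0\le k_j\le b_j$ and $\sum_jk_j\le n$. The number of load vectors is $\Lambda$, so $\Lambda\le\binom{n+m}{m}$.
\end{definition}

We write $\poly$ for a polynomial in the input length. By the sparsification lemma \cite{IPZ}, the Exponential Time Hypothesis (ETH) gives a $\delta_0>0$ such that 3-SAT with at most $N$ variables and $N$ clauses cannot be solved in time $O(2^{\delta_0N})$. We call an integer function $m(n)$ \emph{regularly growing} if it is unbounded, is computable in time polynomial in $n$, and satisfies $m(n)\le m(n+1)\le m(n)+1$.

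\subsection{Related Work}

\subsubsection*{Counting Stable Matchings}
One-to-one markets with $n$ agents on each side can have about $2.28^n$ stable matchings \cite{IL,GI}. The first upper bound of the form $C^n$ is in \cite{KOW}. The base was lowered to $3.55$ by Palmer and P\'alv\"olgyi \cite{PP}, to $3.3248$ by Xu \cite{Xu}, and below $3$ by Kawarabayashi, Wada and Yoneda \cite{KWY}. We do not improve this base. Our concern is the dependence on the capacities, for which we know of no earlier sharp bound.

The matchings that we call stable are the envy-free matchings of Wu and Roth \cite{WR}. Describing them by cutoffs is standard. Azevedo and Leshno \cite{AL} use cutoffs to show that markets with a continuum of students have a unique stable matching for generic capacities. Theorem \ref{thm:count} gives a statement of a similar kind for finite markets.

Our proofs borrow several tools. The order on pairs in Section \ref{sec:nw} is the rotation order of Irving and Leather \cite{IL}, derived from a ring of sets as in \cite{GI}. Encoding an object in a random order follows Radhakrishnan \cite{Rad} and, for stable matchings, \cite{PP}. We also use random sampling and backwards analysis \cite{CS,Seidel}. Bounding a partition function through its logarithmic derivative is the occupancy method of Davies, Jenssen, Perkins and Roberts \cite{DJPR}.

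\subsubsection*{Optimizing over Stable Matchings}
Narang et al.\ \cite{NBN} give leximin algorithms for ranked valuations and for two colleges with strict preferences. They state NP-hardness for strict preferences with linearly many colleges, and inapproximability with ties. Faenza, Foussoul and He \cite{FFH} give a polynomial time algorithm for strict preferences and every fixed $m$. Krishnaa et al.\ \cite{KLNN} prove hardness for the related problem of finding a largest envy-free matching under lower quotas. With ties, Miyazaki and Tamaki \cite{MT} recently gave the first single-exponential algorithm for a largest weakly stable one-to-one matching. Theorem \ref{thm:alg}(ii) is a result of that kind for leximin in many-to-one markets.

\subsection{Overview of Main Results}
Our first result says that, up to a constant factor per college, the best way to create many non-wasteful stable matchings is to split the colleges into independent pairs of similar size.

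\begin{restatable}{theorem}{thmmain}\label{thm:main}
An instance with strict preferences and capacities $b_1\ge\dots\ge b_m$ has at most
\[
e^{10m}\prod_{t=1}^{\lfloor m/2\rfloor}b_{2t}
\]
non-wasteful stable matchings. For every such capacity vector, some instance with strict preferences has at least $\prod_{t=1}^{\lfloor m/2\rfloor}(b_{2t}+1)$ of them.
\end{restatable}

Under ranked valuations there is exactly one stable matching for each load vector \cite[Lemma 1]{NBN}. Arbitrary strict preferences add at most a constant factor per college.

\begin{restatable}{theorem}{thmcount}\label{thm:count}
Every instance with strict preferences has at least $\Lambda$ and at most $13^m\Lambda$ stable matchings.
\end{restatable}

With ties there can be $m^n$ stable matchings. We show that they fall into at most $(13n/m)^m$ classes, in each of which stability only restricts each student separately. This leads to the following algorithms.

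\begin{restatable}{theorem}{thmalg}\label{thm:alg}
A leximin optimal stable matching can be found (i) in time $13^m\Lambda\cdot\poly$ under strict preferences, and (ii) in time $39^n\cdot\poly$ with ties allowed on both sides.
\end{restatable}

Finally, searching the whole space is optimal up to a constant in the exponent.

\begin{restatable}{theorem}{thmhard}\label{thm:hard}
Let $m(n)$ be regularly growing, with $m(n)\le n/2$ for large $n$. Consider instances with $n$ students, $m=m(n)$ colleges, strict isometric valuations and all capacities equal to $n$. Under ETH, no algorithm with running time $\binom{n+m}{m}^{\delta}\cdot\poly$ distinguishes the following two cases, where $\delta>0$ is an absolute constant:
\begin{enumerate}
\item[(a)] some stable matching gives every agent value at least $1$;
\item[(b)] every stable matching gives some agent value less than $2^{-n}$.
\end{enumerate}
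For $m(n)=\lceil n^\beta\rceil$ with any fixed $0<\beta<1$, distinguishing them is NP-hard.
\end{restatable}

An $\alpha$-approximation in the sense of \cite{NBN} must approximate every entry of the leximin tuple, in particular the first. Theorem \ref{thm:hard} rules this out even for $\alpha=2^{-n}$.

\section{Structural Results}

\subsection{Non-Wasteful Stable Matchings}\label{sec:nw}
Fix an instance with strict preferences, and let $\mathcal N$ be its set of non-wasteful stable matchings. We use two classical facts \cite[Chapter 5]{RS}.
\begin{enumerate}
\item[(F1)] If $\mu,\nu\in\mathcal N$, then giving every student the better of her two assignments yields a matching $\mu\vee\nu\in\mathcal N$. Giving every student the worse one yields $\mu\wedge\nu\in\mathcal N$.
\item[(F2)] All matchings in $\mathcal N$ match the same students, and each college has the same number of students in all of them.
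\end{enumerate}

Let $\mu_0\in\mathcal N$ be the worst matching for the students. A \emph{move} of $s$ into $c$ is a pair $(s,c)$ that is matched in some member of $\mathcal N$ but not in $\mu_0$. Let $M$ be the set of moves, and put
\[
D(\mu)=\{(s,c)\in M:\ \mu(s)\succeq_s c\}.
\]
The set $D(\mu)$ determines $\mu$: each student is at the college of her best move in $D(\mu)$, or at $\mu_0(s)$ if she has none. By (F1), these sets are closed under union and intersection.

Write $e\le f$ if every $D(\mu)$ that contains $f$ also contains $e$. This is a preorder, and $e<f$ means that $e\le f$ and $f\not\le e$. Each $D(\mu)$ is a downset. Conversely, $\{e:e\le f\}$ is an intersection of sets $D(\mu)$, and $D(\mu_0)=\emptyset$. Taking unions, we see that \emph{the downsets of $\le$ are exactly the sets $D(\mu)$}.

\begin{observation}\label{obs:chains}
If $(s,c)$ and $(s,c')$ are moves with $c'\succ_s c$, then $(s,c)<(s,c')$. Any two moves into the same college are comparable.
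\end{observation}
\begin{proof}
In the first claim $\le$ is immediate, and a matching that contains $(s,c)$ shows that it is strict. For the second, let $(s,c),(s',c)$ be moves, where $c$ prefers $s$ to $s'$, and suppose $(s',c)\in D(\mu)$. Take $\nu\in\mathcal N$ with $\nu(s')=c$. In $\mu\wedge\nu$ the student $s'$ is at $c$, so by stability $s$ is at $c$ or better. Hence $(s,c)\in D(\mu)$.
\end{proof}

An \emph{antichain} is a set of pairwise incomparable moves. For an antichain $A$, let $D_A$ be the downset that it generates and $\mu_A$ the corresponding matching. For $K\subseteq\Co$, let $M_K$ be the set of moves into colleges of $K$, and define
\[
Z_K(p)=\sum_{\text{antichains }A\subseteq M_K}p^{|A|},\qquad\qquad \tau(K)=\sum_{c_j\notin K}b_j .
\]
Every downset is generated by some antichain, so $|\mathcal N|\le Z_{\Co}(1)$. Also $Z_\emptyset=1$. We pass from $Z_\emptyset$ to $Z_\Co(1)$ by raising $p$ gradually and adding $c_j$ to $K$ when $p$ is about $1/b_j$. The next two lemmas bound the cost of these two operations.

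\begin{lemma}[Raising $p$]\label{lem:raise}
For $K\subseteq\Co$ and $0<p\le q$,
\[
Z_K(q)\le (q/p)^{\lfloor |K|/2\rfloor}\,e^{(q-p)\tau(K)}\,Z_K(p).
\]
\end{lemma}
\begin{proof}
For an antichain $A\subseteq M_K$ and $e\in A$, let $K(A,e)$ be the set of colleges in $K$ that receive a move of $D_A\setminus D_{A-e}$. It contains the college of $e$.

For distinct $e,f\in A$, the sets $K(A,e)$ and $K(A,f)$ are disjoint. Otherwise there are moves $e'\in D_A\setminus D_{A-e}$ and $f'\in D_A\setminus D_{A-f}$ into the same college. They are comparable, say $e'\le f'$. Since $f'\le f$, we get $e'\in D_{A-e}$, a contradiction.

Call $e$ \emph{light} in $A$ if $|K(A,e)|=1$. By disjointness, at most $\lfloor|K|/2\rfloor$ elements of $A$ are not light.

Now fix an antichain $B\subseteq M_K$. We claim that there are at most $\tau(K)$ moves $e=(s,c)\in M_K\setminus B$ for which $B+e$ is an antichain and $e$ is light in it.

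First, each student has at most one such move. Suppose $(s,c)$ and $(s,c')$ both qualify, with $c'\succ_s c$. Then $(s,c)\notin D_B$ and $(s,c)<(s,c')$. So adding $(s,c')$ to $B$ brings in moves into both $c$ and $c'$, and $(s,c')$ is not light.

Second, if $e=(s,c)$ qualifies, then $\mu_B$ places $s$ at a college outside $K$. By (F2) she is at some college $c'$, and $c\succ_s c'$ because $e\notin D_B$. In $\mu_{B+e}$ she has left $c'$, so by (F2) another student $s'$ has joined $c'$. No student is worse off in $\mu_{B+e}$ than in $\mu_B$, so $(s',c')\in D_{B+e}\setminus D_B$. Since $e$ is light, $c'\notin K$. There are only $\tau(K)$ seats outside $K$, which proves the claim.

Count the light elements of each $A$ through $B=A-e$. For every $y>0$ this gives
\[
yZ_K'(y)=\sum_A|A|\,y^{|A|}\le\big(\lfloor|K|/2\rfloor+y\,\tau(K)\big)Z_K(y).
\]
Divide by $yZ_K(y)$ and integrate from $p$ to $q$.
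\end{proof}

\begin{lemma}[Adding Colleges]\label{lem:add}
For disjoint $K,J\subseteq\Co$ and $0<p\le1$,
\[
Z_{K\cup J}(p)\le e^{4|J|+p\,\tau(K)}\,Z_K(p).
\]
\end{lemma}
\begin{proof}
Put $\ell=|J|$ and $\tau=\tau(K)$. Order each equivalence class of $\le$ linearly. This turns $\le$ into a partial order $\sqsubseteq$ with the same antichains. The moves into a college form a chain, and the moves of a student form a chain in the order of her preference. For an antichain $A$, let $\bar A=\{e\in M: e\sqsubseteq f\text{ for some }f\in A\}$.

\medskip\noindent\textbf{Loose students.} Call a student \emph{loose} for $A$ if she has a move in $\bar A$ and her last such move is into a college outside $K$. We claim that at most $2\tau$ students are loose. The set $D^-=\{e: e<f\text{ for some }f\in A\}$ is a downset of $\le$, and $D^-\subseteq\bar A\subseteq D_A$. Every move in $D_A\setminus D^-$ is equivalent to an element of $A$, so no two of these moves are related by $<$. By Observation \ref{obs:chains}, each student has at most one of them. Her moves in $\bar A$ are therefore her moves in $D^-$ or her moves in $D_A$. So a loose student holds a seat outside $K$ in one of the two corresponding matchings, as required.

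\medskip\noindent\textbf{Encoding.} Let $Q$ contain each move of $M_{K\cup J}$ independently with probability $p$. Independently, list $J$ in a uniformly random order $c^1,\dots,c^\ell$, and put $K^t=K\cup\{c^1,\dots,c^t\}$. For an antichain $A\subseteq Q$, let
\[
Y_t=\bar A\cap Q\cap M_{K^t}\qquad(0\le t\le\ell).
\]
Let $R_t$ count the moves of $\bar A\cap Q$ into $c^t$ that are not $\sqsubseteq$-below any element of $Y_{t-1}$.

Given $Q$ and the order, the data $(Y_0,R_1,\dots,R_\ell)$ determine $A$. Indeed, the moves of $Q$ into $c^t$ form a chain. Those in $\bar A$ form an initial segment of it. Those below an element of $Y_{t-1}$ form an initial segment that is shorter by exactly $R_t$. So $Y_{t-1}$ and $R_t$ determine $Y_t$. Finally, $A$ is the set of maximal elements of $Y_\ell$.

The set $Y_0$ is a downset of $Q\cap M_K$, so it has at most as many possible values as $Q\cap M_K$ has antichains. The expected number of these is $Z_K(p)$. Hence, for any probability distributions $\gamma_1,\dots,\gamma_\ell$ on $\{0,1,2,\dots\}$,
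\begin{equation}\label{eq:kraft}
\sum_{\text{antichains }A\subseteq M_{K\cup J}}p^{|A|}\;\E\Big[\prod_{t=1}^\ell\gamma_t(R_t)\ \Big|\ A\subseteq Q\Big]\le Z_K(p).
\end{equation}

\noindent\textbf{The size of $R_t$.} Fix $A$ and condition on $A\subseteq Q$. Moves outside $A$ are still sampled independently. Fix the order for the moment. Call $(s,c^t)\in\bar A$ \emph{anchored} if $s$ has a later move in $\bar A$ into $K^{t-1}$, and choose one such move as its anchor. Distinct moves into $c^t$ belong to distinct students, so their anchors are distinct. Three kinds of moves contribute to $R_t$.
\begin{enumerate}
\item \emph{Moves in $A$.} At most one of them is into $c^t$.
\item \emph{Anchored moves outside $A$.} If the anchor of $e$ lies in $Q$, then it lies in $Y_{t-1}$, and neither $e$ nor any move below $e$ is counted. So the $i$-th anchored move from the top of the chain, if it is outside $A$, is counted with probability at most $p(1-p)^i$. These probabilities sum to at most $1$.
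\item \emph{Unanchored moves outside $A$.} Each is counted with probability at most $p$.
\end{enumerate}
Now average over the order. If $(s,c^t)\in\bar A$ is unanchored, then $s$ is loose, and this is her last move in $\bar A$ into $\{c^1,\dots,c^t\}$. Given this set of colleges, $c^t$ is uniform in it. So each loose student has an unanchored move into $c^t$ with probability at most $1/t$. Altogether,
\[
\E[R_t\mid A\subseteq Q]\le\lambda_t:=2+2p\tau/t .
\]

Take $\gamma_t(r)=\lambda_t^r/(1+\lambda_t)^{r+1}$, so that $-\ln\gamma_t(r)\le\ln(1+\lambda_t)+r/\lambda_t$. By Jensen's inequality, each expectation in \eqref{eq:kraft} is at least $\prod_t\big(e(1+\lambda_t)\big)^{-1}$. Therefore
\[
\frac{Z_{K\cup J}(p)}{Z_K(p)}\le(3e)^\ell\prod_{t=1}^\ell\Big(1+\frac{p\tau}{t}\Big)\le(3e)^\ell\,\frac{(\ell+p\tau)^\ell}{\ell!}\le(3e)^\ell e^{\ell+p\tau}\le e^{4\ell+p\tau}.\qedhere
\]
\end{proof}

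\thmmain*
\begin{proof}
\textbf{Upper bound.} For $i\ge0$, let $K_i=\{c_j:b_j\ge2^i\}$ and $z_i=Z_{K_i}(2^{-i})$. Then $|\mathcal N|\le z_0$, and $z_i=1$ for large $i$. For $i\ge1$, apply Lemma \ref{lem:add} at $p=2^{1-i}$ and then Lemma \ref{lem:raise}:
\[
z_{i-1}\le 2^{\lfloor|K_i|/2\rfloor}\exp\big(4|K_{i-1}\setminus K_i|+3\cdot2^{-i}\tau(K_i)\big)\,z_i .
\]
We multiply these inequalities. The sets $K_{i-1}\setminus K_i$ partition $\Co$. Moreover,
\[
\sum_{i\ge1}2^{-i}\tau(K_i)=\sum_j b_j\sum_{i:\,2^i>b_j}2^{-i}\le2m,
\qquad
\sum_{i\ge1}\Big\lfloor\frac{|K_i|}{2}\Big\rfloor=\sum_{t=1}^{\lfloor m/2\rfloor}\lfloor\log_2b_{2t}\rfloor .
\]
The last identity holds because $\lfloor|K_i|/2\rfloor$ counts the $t$ with $b_{2t}\ge2^i$. Hence $z_0\le e^{4m+6m}\prod_tb_{2t}$.

\medskip\noindent\textbf{Lower bound.} For each $t$, let $c=c_{2t-1}$, $c'=c_{2t}$ and $q=b_{2t}$. Create a set $X$ of $q$ students whose first two choices are $c,c'$, and a set $X'$ of $q$ students whose first two choices are $c',c$. Add $b_{2t-1}-q$ private students whose first choice is $c$. College $c$ ranks its private students first, then $X'$, then $X$, then everyone else. College $c'$ ranks $X$ first, then $X'$, then everyone else. If $m$ is odd, $c_m$ gets $b_m$ private students.

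Send all private students to their first choice. For each pair, choose $i\in\{0,\dots,q\}$. Give $c$ its $i$ favourite students of $X$, give $c'$ its $i$ favourite students of $X'$, and send the rest of $X\cup X'$ to their second choice. Every college is full. A student who misses her first choice gets her second, and her first choice ranks her below all of its own students. So all $\prod_t(b_{2t}+1)$ of these matchings are stable and non-wasteful.
\end{proof}

The upper bound used only stability, (F1) and (F2). It therefore also holds for incomplete preference lists and any number of students.

\subsection{All Stable Matchings}\label{sec:all}
We now drop non-wastefulness and allow ties. For each college, fix a list of the students in non-increasing order of value. Under a \emph{cutoff vector} $x\in\{0,\dots,n\}^m$, college $c_j$ \emph{admits} the first $x_j$ students on its list. The next student, if there is one, is its \emph{head}. We call $x$ \emph{consistent} if the head of each $c_j$ strictly prefers $c_j$ to every college that admits her.

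For a matching $\mu$, let $x(\mu)$ be the cutoff vector in which the head of $c_j$ is the first student $s$ on its list with $c_j\succ_s\mu(s)$. If there is no such student, $x_j(\mu)=n$. Every student likes her assignment at least as much as any college that admits her, so $x(\mu)$ is consistent.

For a cutoff vector $x$, let $O_s(x)$ be the set of options $o\in\Co\cup\{\emptyset\}$ such that
\begin{enumerate}
\item[(O1)] $o\succeq_s c$ for every college $c$ that admits $s$;
\item[(O2)] $c\succ_s o$ for every college $c$ whose head is $s$;
\item[(O3)] if $o=c_j$ and $c_j$ has a head $h$, then $v_j(s)\ge v_j(h)$.
\end{enumerate}

\begin{lemma}\label{lem:box}
A matching $\mu$ is stable and has $x(\mu)=x$ if and only if $\mu(s)\in O_s(x)$ for every $s$. Under strict preferences, such a matching sends each student to her favourite college among those that admit her, and leaves her unmatched if there is none.
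\end{lemma}
\begin{proof}
Conditions (O1) and (O2), taken over all students, say exactly that $x(\mu)=x$. In that case the head of $c_j$ has the highest value among the students who prefer $c_j$ to their assignment, and there are no such students if $c_j$ has no head. So (O3) says exactly that there is no blocking pair. Under strict preferences, (O2) and (O3) imply that a student's own college admits her, and (O1) gives the rest.
\end{proof}

Fix real numbers $a_1,\dots,a_m\ge1$. Given $x$, send each student who is admitted somewhere to her favourite admitting college, breaking ties by a fixed rule. Let $k_j(x)$ be the number of students sent to $c_j$, and put $w(x)=\sum_jk_j(x)/a_j$.

\begin{lemma}\label{lem:clock}
At most $13^m\prod_ja_j$ consistent cutoff vectors have $w(x)\le m$.
\end{lemma}
\begin{proof}
Let $T_1,\dots,T_m$ be independent exponential variables with rates $a_1,\dots,a_m$. Under $x$, call a student \emph{eligible} for $c_j$ if she strictly prefers $c_j$ to every college $c_i$ that admits her and has $T_i<T_j$. Let $R_j(x)$ be the number of eligible students that $c_j$ admits.

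For distinct $T_j$, a consistent $x$ is determined by $(R_1,\dots,R_m)$. To see this, take the colleges in increasing order of $T_j$. The earlier cutoffs determine who is eligible for $c_j$. By consistency the head of $c_j$ is eligible, so she is the $(R_j+1)$-th eligible student on the list. If there is no such student, then $x_j=n$. It follows that
\begin{equation}\label{eq:clock}
\sum_{x\text{ consistent}}\ \prod_j\big(1-e^{-T_j/2}\big)e^{-T_jR_j(x)/2}\le1 .
\end{equation}

Fix $x$ and a student who is admitted somewhere. List the colleges that admit her from best to worst, starting with the one she is sent to. Let their rates be $r_1,r_2,\dots$ and put $\sigma_i=r_1+\dots+r_i$. She is eligible for the $i$-th college only if its time is the smallest of the first $i$. Her expected contribution to $\sum_jT_jR_j$ is therefore at most
\[
\sum_i\int_0^\infty t\,r_ie^{-\sigma_it}\,dt=\sum_i\frac{r_i}{\sigma_i^2}\le\frac1{r_1}+\sum_{i\ge2}\Big(\frac1{\sigma_{i-1}}-\frac1{\sigma_i}\Big)\le\frac2{r_1}.
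\]
Summing over students gives $\E\sum_jT_jR_j(x)\le2w(x)$.

We have $1-e^{-y}\ge ye^{-y/2}$ for $y\ge 0$. Also $\E T_j\le1$ and $\E\ln T_j=-\ln a_j-\gamma$, where $\gamma<0.58$ is Euler's constant. By Jensen's inequality, if $w(x)\le m$ then the term of $x$ in \eqref{eq:clock} has expectation at least
\[
\exp\big(-m(\gamma+\ln2+\tfrac14+1)\big)\prod_ja_j^{-1}\ \ge\ 13^{-m}\prod_ja_j^{-1}.
\]
Taking expectations in \eqref{eq:clock} completes the proof.
\end{proof}

With $a_j=n/m$ for all $j$, every $x$ has $w(x)\le m$. This gives the following.

\begin{observation}\label{obs:few}
Every instance, with or without ties, has at most $(13n/m)^m$ consistent cutoff vectors.
\end{observation}

\thmcount*
\begin{proof}
\textbf{Lower bound.} Use a load vector $k$ as the vector of capacities. A non-wasteful stable matching exists for these capacities \cite{GS}. It fills every seat, because $\sum_jk_j\le n$ and an unmatched student would accept a free seat. So every load vector is realised by a stable matching.

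\medskip\noindent\textbf{Upper bound.} If $\sum_jb_j\le n$, put $a_j=b_j$. Otherwise put $a_j=\min(b_j,\theta)$, where $\theta\ge1$ is chosen so that $\sum_ja_j=n$. Every load vector $k$ has $\sum_jk_j/a_j\le m$. This is clear in the first case. In the second, $a_j<\theta$ implies $k_j\le a_j$, and so
\[
\sum_j\frac{k_j-a_j}{a_j}\le\sum_j\frac{k_j-a_j}{\theta}\le0 .
\]
By Lemma \ref{lem:box}, a stable matching $\mu$ is determined by the consistent vector $x=x(\mu)$, and its loads are $k_j(x)$. Lemma \ref{lem:clock} thus bounds the number of stable matchings by $13^m\prod_ja_j$. Every integer vector with $0\le k_j\le a_j$ is a load vector, so $\prod_ja_j\le\prod_j(\lfloor a_j\rfloor+1)\le\Lambda$.
\end{proof}

The stable matchings with load vector $k$ are exactly the non-wasteful stable matchings for capacities $k$. So for any fixed strict preferences, the \emph{average} number of non-wasteful stable matchings over these capacity vectors is at most $13^m$, whatever the number of students. The growth with the capacities in Theorem \ref{thm:main} can occur only at exceptional capacity vectors.

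\section{Algorithmic Results}
To handle ties we need to list the consistent cutoff vectors. Define $\cl(x)$ as follows: while the head of some $c_j$ is admitted by a college that she likes at least as much as $c_j$, increase $x_j$ by one. This stops at a consistent vector after at most $mn$ steps.

\begin{observation}\label{obs:cl}
If $y\ge x$ is consistent, then $y\ge\cl(x)$.
\end{observation}
\begin{proof}
Suppose $y\ge x$ and the procedure increases $x_j$. If $y_j=x_j$, then $c_j$ has the same head under $y$, and she is still admitted by a college that she likes at least as much. This contradicts the consistency of $y$. So $y_j>x_j$, and $y\ge x$ still holds after the step.
\end{proof}

Hence a prefix $(x_1,\dots,x_r)$ extends to a consistent vector exactly when $\cl(x_1,\dots,x_r,0,\dots,0)$ begins with that prefix. Backtracking with this test lists all consistent vectors, in polynomial time per vector.

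Algorithm \ref{alg} optimizes over each class in turn. Below, $\uplus$ is multiset union, and multisets of equal size are compared through their sorted tuples.

\begin{algorithm}[ht]
\KwIn{An instance, with ties allowed}
\KwOut{A leximin optimal stable matching}
\ForEach{consistent cutoff vector $x$}{
 For each $X\subseteq\St$, let $F_0(X)$ consist of $|X|$ zeros if $\emptyset\in O_s(x)$ for all $s\in X$, and leave it undefined otherwise\;
 \For{$j=1,\dots,m$ and each $X\subseteq\St$}{
  $F_j(X)\gets$ the best of $F_{j-1}(X\setminus Y)\uplus\{v_j(Y)\}\uplus\{u_s(c_j):s\in Y\}$, over all $Y\subseteq X$ such that $|Y|\le b_j$, $c_j\in O_s(x)$ for all $s\in Y$, and $F_{j-1}(X\setminus Y)$ is defined\;
 }
 If $F_m(\St)$ is defined, record a matching that attains it\;
}
\Return the best recorded matching\;
\caption{Leximin by Cutoffs}\label{alg}
\end{algorithm}

\thmalg*
\begin{proof}
(i) For each load vector $k$, replace $c_j$ by $k_j$ copies, which all students rank in the same order. The stable matchings of the resulting one-to-one market correspond bijectively to the non-wasteful stable matchings for capacities $k$ \cite[Chapter 5]{RS}. They can be listed in polynomial time per matching \cite{Gus,GI}. In this way we list every stable matching once, and we keep the best. Theorem \ref{thm:count} bounds the running time.

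(ii) \textbf{Correctness.} Adding the same multiset to two multisets of equal size does not change their leximin order. By induction, $F_j(X)$ is therefore the best multiset of values for $X\cup\{c_1,\dots,c_j\}$ over all assignments of $X$ to $\{\emptyset,c_1,\dots,c_j\}$ that respect the capacities and the sets $O_s(x)$. By Lemma \ref{lem:box}, $F_m(\St)$ is the best tuple of a stable matching with $x(\mu)=x$. Every $x(\mu)$ is consistent, so no stable matching is missed.

\textbf{Time complexity.} Each cutoff vector takes time $3^n\cdot\poly$. By Observation \ref{obs:few} there are at most $(13n/m)^m\le13^n$ of them.
\end{proof}

The same bounds hold if every agent must be matched. In (i) we discard the other matchings. In (ii) we define $F_0$ only for $X=\emptyset$ and require $Y\ne\emptyset$.

\section{Intractability under Strict Isometric Valuations}
A cutoff can carry about $\log(n/m)$ bits. Our reduction uses the standard device of grouping variables, so that a pair of cutoffs encodes the truth values of a whole group.

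\thmhard*
\begin{proof}
Take a 3-CNF formula with at most $N$ variables and $N$ clauses, where $N$ is large.

\medskip\noindent\textbf{Parameters.} Fix $n_0$ such that $6\le m(n)\le n/2$ for $n\ge n_0$, and put $\Phi(n)=m(n)\log_2(n/m(n))$. Then $\Phi(n)\ge m(n)$, so $\Phi$ is unbounded. Let $n\ge n_0$ be least with $\Phi(n)\ge48N$. For large $N$ we have $n>n_0$. Since $m(n-1)\le m(n)\le2m(n-1)$ and $n\le2(n-1)$,
\[
\Phi(n)\le4\Phi(n-1)<192N .
\]
Put $m=m(n)$, $L=n/m\ge2$, $\ell=\lceil\frac18\log_2L\rceil$ and $g=\lceil N/\ell\rceil$. Add dummy variables, and split the variables into $g$ groups of size $\ell$. Identify the assignments to a group with $1,\dots,2^\ell$. From $N\le m\log_2L/48$ and $\log_2L\le L^{5/8}$ we get
\begin{equation}\label{eq:fit}
g\le\frac m6+1\le\frac m3,\qquad g2^\ell+N8^\ell\le16NL^{3/8}\le\frac n3 .
\end{equation}

\noindent\textbf{Construction.} For each group $a$, create colleges $P_a,Q_a,G_a$, and a \emph{token} student $t_{a,i}$ for each $1\le i\le2^\ell$. A clause involves at most three groups. For each clause, and each assignment $\sigma$ to its groups that falsifies it, create a \emph{clause} student. Let $W_{a,i}$ be the set of clause students whose assignment has $\sigma(a)=i$.

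Add further colleges until there are $m$, and further students until there are $n$. Make each added student \emph{private} to one college other than the $G_a$, so that every such college has at least one private student. This is possible by \eqref{eq:fit} and $m\le n/2$.

Each college has a shortlist. That of $G_a$ consists of the tokens of group $a$. Every other shortlist begins with the college's private students. For the added colleges it ends there, and for the rest it continues as follows:
\begin{align*}
P_a:&\quad t_{a,1},\ W_{a,1},\ t_{a,2},\ W_{a,2},\ \dots,\ t_{a,2^\ell},\ W_{a,2^\ell};\\
Q_a:&\quad t_{a,2^\ell},\ W_{a,2^\ell},\ \dots,\ t_{a,2},\ W_{a,2},\ t_{a,1},\ W_{a,1}.
\end{align*}
Give each student--college pair one value, shared by its two agents. Values decrease along each shortlist. They lie in $(1,2)$ on the shortlists of the $G_a$ and in $(2,3)$ on the other shortlists. All remaining pairs have values in $(0,2^{-n})$. We choose all values distinct and of polynomial length, so the valuations are strict and isometric.

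\medskip\noindent\textbf{A satisfiable formula gives (a).} Let $(y_1,\dots,y_g)$ satisfy the formula. Let $P_a$ and $Q_a$ admit the students who precede $t_{a,y_a}$ on their shortlists, and let every other college admit its whole shortlist. Send each student to her favourite admitting college. A student who prefers another college is not admitted there, and so ranks below all its students. Hence the matching is stable.

All tokens and private students are admitted somewhere. A clause student has $\sigma(a)\ne y_a$ for some $a$, so she is admitted by $P_a$ or $Q_a$. College $G_a$ receives $t_{a,y_a}$, and every other college receives its private students. So every agent has value at least $1$.

\medskip\noindent\textbf{An unsatisfiable formula gives (b).} Suppose that a stable matching gives every agent value at least $2^{-n}$. Then each student is on the shortlist of her college, and no college is empty. So each $G_a$ holds a token $t_{a,y_a}$. The assignment $y$ falsifies some clause. Let $z$ be the student of that clause whose assignment agrees with $y$. She is matched to $P_a$ or $Q_a$ for some $a$ with $z\in W_{a,y_a}$. That college prefers $t_{a,y_a}$ to $z$, and $t_{a,y_a}$ prefers that college to $G_a$. This is a blocking pair, a contradiction.

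\medskip\noindent\textbf{Time complexity.} We have $\binom{n+m}{m}\le(\frac32eL)^m\le L^{4m}\le2^{768N}$. If $m\le\sqrt n$ then $\Phi(n)\ge\frac m2\log_2n$, and otherwise $\Phi(n)\ge\sqrt n$. Since $m$ tends to infinity, $\log n=o(\Phi(n))=o(N)$. So the construction and all polynomial factors cost $2^{o(N)}$. With $\delta=\delta_0/769$, an algorithm as in the statement would contradict ETH.

For $m(n)=\lceil n^\beta\rceil$, the bound $m\le\Phi(n)<192N$ makes $n$ polynomial in $N$. The reduction then runs in polynomial time.
\end{proof}

\section{Conclusion and Future Work}
Under strict preferences, we determined the largest possible number of stable many-to-one matchings up to a constant factor per college, with and without non-wastefulness. Under ETH, finding a leximin optimal stable matching with strict preferences takes time $2^{\Theta(m\log(n/m))}$ for every regularly growing $m\le n/2$. For example, logarithmically many colleges give a problem that is solvable in quasi-polynomial time but not in polynomial time. Neither isometric valuations nor approximation of the values changes the order of the exponent.

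We have not optimized the bases $e^{10}$, $13$ and $39$. The exact base in Theorem \ref{thm:main} remains open; at unit capacities this is Knuth's original problem. It is also natural to ask whether a similar product formula holds for many-to-many markets, and whether the bound of Theorem \ref{thm:alg}(i) can be approached with ties when the values are small integers.

\begin{thebibliography}{99}\small
\bibitem{AL} E. M. Azevedo and J. D. Leshno. A supply and demand framework for two-sided matching markets. \emph{J. Political Economy}, 124(5), 2016.
\bibitem{CS} K. L. Clarkson and P. W. Shor. Applications of random sampling in computational geometry, II. \emph{Discrete Comput. Geom.}, 4, 1989.
\bibitem{DJPR} E. Davies, M. Jenssen, W. Perkins, and B. Roberts. Independent sets, matchings, and occupancy fractions. \emph{J. London Math. Soc.}, 96(1), 2017.
\bibitem{FFH} Y. Faenza, A. Foussoul, and C. He. Minimum cut representability of stable matching problems. arXiv:2504.04577, Section 4.2.
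\bibitem{GS} D. Gale and L. S. Shapley. College admissions and the stability of marriage. \emph{Amer. Math. Monthly}, 69(1), 1962.
\bibitem{Gus} D. Gusfield. Three fast algorithms for four problems in stable marriage. \emph{SIAM J. Comput.}, 16(1), 1987.
\bibitem{GI} D. Gusfield and R. W. Irving. \emph{The Stable Marriage Problem: Structure and Algorithms}. MIT Press, 1989.
\bibitem{IPZ} R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? \emph{J. Comput. Syst. Sci.}, 63(4), 2001.
\bibitem{IL} R. W. Irving and P. Leather. The complexity of counting stable marriages. \emph{SIAM J. Comput.}, 15(3), 1986.
\bibitem{KOW} A. R. Karlin, S. Oveis Gharan, and R. Weber. A simply exponential upper bound on the maximum number of stable matchings. In \emph{STOC}, 2018.
\bibitem{KWY} K. Kawarabayashi, H. Wada, and M. Yoneda. A sub-$3^n$ upper bound on the number of stable matchings. arXiv:2611.06604, 2026.
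\bibitem{Knuth} D. E. Knuth. \emph{Mariages stables et leurs relations avec d'autres probl\`emes combinatoires}. Presses de l'Universit\'e de Montr\'eal, 1976.
\bibitem{KLNN} P. Krishnaa, G. Limaye, M. Nasre, and P. Nimbhorkar. Envy-freeness and relaxed stability: hardness and approximation algorithms. In \emph{SAGT}, 2020.
\bibitem{MT} S. Miyazaki and S. Tamaki. A single-exponential time algorithm for the maximum-cardinality weakly stable matching problem with ties and incomplete lists. arXiv:2610.39764, 2026.
\bibitem{NBN} S. Narang, A. Biswas, and Y. Narahari. On achieving fairness and stability in many-to-one matchings. arXiv:2009.05823.
\bibitem{PP} C. Palmer and D. P\'alv\"olgyi. At most $3.55^n$ stable matchings. In \emph{FOCS}, 2021.
\bibitem{Rad} J. Radhakrishnan. An entropy proof of Bregman's theorem. \emph{J. Combin. Theory Ser. A}, 77(1), 1997.
\bibitem{RS} A. E. Roth and M. Sotomayor. \emph{Two-Sided Matching: A Study in Game-Theoretic Modeling and Analysis}. Cambridge University Press, 1990.
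\bibitem{Seidel} R. Seidel. Backwards analysis of randomized geometric algorithms. In \emph{New Trends in Discrete and Computational Geometry}. Springer, 1993.
\bibitem{WR} Q. Wu and A. E. Roth. The lattice of envy-free matchings. \emph{Games Econ. Behav.}, 109, 2018.
\bibitem{Xu} H. Xu. Counting stable matchings: one-sided entropy and sharp stable-pair bounds. arXiv:2612.30765, 2026.
\end{thebibliography}

\end{document}
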